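# ON THE ALMOST EVERYWHERE CONVERGENCE OF KERNEL REGRESSION ESTIMATES WITH MATRIX BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the kernel estimate of $m(x)=E(Y\mid X=x)$, $x\in R^d$, with the smoothing factor replaced by a matrix $H_n$, where $H_n\to0$ and $n|\det H_n|\to\infty$. For kernels comparable to the indicator of the Euclidean ball, we determine all sequences $H_n$ for which $m_n$ is consistent almost everywhere for every distribution of $(X,Y)$. The quadratic forms that define the windows must be nonnegative combinations of finitely many fixed squares, and the singular values of $H_n$ must satisfy an explicit balance condition. The same problem is solved for diagonal $H_n$ and every $L_q$ ball. When the conditions fail, there is a noiseless two-class problem in which almost every point is misclassified infinitely often. For bounded $Y$, continuous $m$ and diagonal $H_n$ with $d\ge2$, it suffices that $n|\det H_n|$ be at least of order $(\log n)^{d-1}$, and no smaller order will do.

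*AMS subject classifications.* Primary 62G08; secondary 28A15.

*Key words and phrases.* Regression function, kernel estimate, bandwidth matrix, pointwise consistency, Besicovitch covering, nonparametric discrimination.

## 1. Introduction.

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a random vector $(X,Y)$ in $R^d\times R$, that $E|Y|<\infty$, and that $X$ has distribution $\mu$. The *kernel estimate* of $m(x)=E(Y\mid X=x)$ with nonsingular *bandwidth matrix* $H_n$ is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{K(H_n^{-1}(X_i-x))}{\sum_{j=1}^nK(H_n^{-1}(X_j-x))},\tag{1.1}$$

where $0/0=0$. Let $B$ be the closed unit ball of the $L_q$ norm, $1\le q\le\infty$. We assume throughout that $K$ is Borel measurable and that

$$\begin{aligned}&\text{(i)}\ \ c_1I_B\le K\le c_2I_B\ \text{ for some } c_1,c_2>0,\\&\text{(ii)}\ \ H_n\to0\ \text{ and }\ n|\det H_n|\to\infty.\end{aligned}\tag{1.2}$$

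The sets $S_n=H_nB$ and $S_n(x)=x+S_n$ are called *windows*. The estimate is *pointwise consistent* if, for every $p\ge1$ and every distribution with $E|Y|^p<\infty$,

$$E|m_n(x)-m(x)|^p\to0\qquad\text{for almost all }x\ (\mu).\tag{1.3}$$

Devroye (1981) proved pointwise consistency when $H_n$ is a multiple of the identity and $q=2$ or $\infty$. Greblicki, Krzyżak and Pawlak (1984) obtained pointwise convergence for a larger class of kernels, again with a scalar bandwidth. When $d\ge2$ one often wishes to smooth by different amounts in different directions. Which sequences of matrices are then allowed?

For the error integrated over $x$, nothing new happens. The inequality $E\sum_iW_{ni}(X)f(X_i)\le cEf(X)$, $f\ge0$, which underlies the theorems of Devroye and Wagner (1980) and Spiegelman and Sacks (1980), concerns one $n$ at a time and survives linear changes of coordinates. Statement (1.3) involves all the windows at once. Its proof rests on two facts, required for almost all $x\ (\mu)$:

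$$\frac1{\mu(S_n(x))}\int_{S_n(x)}|f(y)-f(x)|\,\mu(dy)\to0\qquad(f\in L^1(\mu)),\tag{1.4}$$

$$n\mu(S_n(x))\to\infty.\tag{1.5}$$

Both follow from a covering lemma of Besicovitch type. Such lemmas are known for convex windows of bounded eccentricity (Morse, 1947) and for nested boxes parallel to the axes (de Guzmán, 1975). The closest earlier result is that of Aimar and Forzani (2001/02): the sets $\operatorname{diag}(r^{\theta_1},\dots,r^{\theta_d})B$, $r>0$, have the Besicovitch property if and only if $\max\theta_a\le q\min\theta_a$. For boxes and Lebesgue measure, Stokolos (1988) found that long lists of incomparable boxes are the obstacle to differentiation. For balls in metric spaces, the connection between covering properties and the differentiation of all measures is due to Preiss (1983); see also Le Donne and Rigot (2019) and Aldaz (2018).

Here no monotonicity, self-similarity or regularity of $H_n$ is assumed. Section 2 gives a necessary and sufficient condition for pointwise consistency, for all matrices when $q=2$ and for all diagonal matrices when $q$ is arbitrary. Necessity is proved in a strong form in Section 3. In Section 4 we find the growth of $n|\det H_n|$ that guarantees (1.5) alone. Strong consistency and discrimination are taken up in Section 5. Nondiagonal matrices with $q\ne2$ are not treated.

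We write $|z|$ for the Euclidean norm and $\lambda$ for Lebesgue measure. The symbol $\asymp$ means that a ratio stays between two positive constants.

## 2. Pointwise consistency.

Put $A_n(u,v)=u^T(H_nH_n^T)^{-1}v$ and $A_n(u)=A_n(u,u)$, so that $S_n=\{z:A_n(z)\le1\}$ when $q=2$. Let $h_{n1}\ge\dots\ge h_{nd}$ be the singular values of $H_n$.

A list of indices $n_1,\dots,n_L$, not necessarily increasing, is a *string* if there are $a,b$ such that the numbers $\alpha_j=h_{n_ja}$ and $\beta_j=h_{n_jb}$ satisfy, for all $j<L$,

$$\begin{aligned}&\frac{\beta_{j+1}}{\beta_j}\le\frac12\min_{j\le i\le L}\Big(\frac{\alpha_i}{\alpha_j}\Big)^q&&\text{if }q<\infty,\\&\beta_{j+1}\le\beta_j/2\ \text{ and }\ \alpha_{j+1}\ge2\alpha_j&&\text{if }q=\infty.\end{aligned}\tag{2.1}$$

Along a string, one axis of the window shrinks and another fails to keep up.

**THEOREM 2.1.** *Assume that*

$$q=2,\quad\text{or every }H_n\text{ is diagonal.}\tag{2.2}$$

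*The kernel estimate is pointwise consistent if and only if*

$$\begin{aligned}&\text{(i) there are linear forms }\ell_1,\dots,\ell_D,\text{ not depending on }n,\\&\qquad\text{and numbers }c_{nk}\ge0,\text{ such that }A_n(z)=\textstyle\sum_{k=1}^Dc_{nk}\ell_k(z)^2\text{ for all }n,z;\\&\text{(ii) the lengths of the strings are bounded.}\end{aligned}\tag{2.3}$$

**REMARK 2.1.** Strings can be defined for any array of positive numbers $h_{na}$. The indices in a string are distinct, and any sublist is a string. Keeping every $s$th index replaces the number 2 in (2.1) by $2^s$. Hence (2.3)(ii) is unaffected when the $h_{na}$ are changed by bounded factors. The choice $a=b$ gives no string of length 2.

**REMARK 2.2.** For diagonal matrices, (2.3)(i) is automatic. If $q=\infty$, then (2.3)(ii) holds whenever each diagonal entry is positive and nonincreasing in $n$.

If $q<\infty$ and $h_{na}\asymp n^{-\theta_a}$, then (2.3)(ii) reduces to the condition of Aimar and Forzani. Indeed, for exact powers and $t_j=\log n_j$, condition (2.1) says that the $t_j$ increase and that
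$$(\theta_b-q\theta_a)(t_{j+1}-t_j)\ge\log2+q\theta_a(t_L-t_{j+1}).$$
The gaps can be chosen backwards exactly when $\theta_b>q\theta_a$. Thus $\operatorname{diag}(n^{-1/10},n^{-3/10})$ may be used with the square but not with the disc.

**REMARK 2.3.** Let $q=2$ and $H_nH_n^T=D_n\Sigma D_n$, where $D_n=\operatorname{diag}(n^{-\theta_a})$ and $\Sigma$ is a fixed positive definite matrix. By (2.4) below, condition (i) forces $\Sigma^{-1}$ to be block diagonal, with one block for each value of $\theta_a$. This structure in turn implies (i). The estimate is therefore pointwise consistent if and only if $\max\theta_a\le2\min\theta_a$ and $\Sigma_{ab}=0$ whenever $\theta_a\ne\theta_b$.

**REMARK 2.4.** Let $d=q=2$ and $\rho_n=h_{n2}/h_{n1}\to0$, and let the major axis of $S_n$ make an angle $\phi_n\to0$ with the first coordinate axis. Only that axis can violate (2.4), and the ratio there is of order $|\phi_n|/(\rho_n^2+\phi_n^2)$. So (i) holds if and only if $\phi_n=O(\rho_n^2)$. A tilt of $\rho_n^{3/2}$ moves a vanishing fraction of the area of the window, yet it destroys pointwise consistency.

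We begin with two other forms of (2.3)(i). The implication from (2.3)(i) to (2.4) is a simple case of the boundedness of weighted projections (Stewart, 1989). We need the converse as well.

**LEMMA 2.1.** *Condition (2.3)(i) is equivalent to*

$$\sup_n|A_n(e,v)|/A_n(e)<\infty\qquad\text{for all }e\ne0\text{ and all }v.\tag{2.4}$$

*It is also equivalent to the existence of finitely many bases of $R^d$ such that, for each $n$, one of them, say $(e_1,\dots,e_d)$, satisfies*

$$|A_n(e_a,e_b)|\le\frac1{4d}\min\{A_n(e_a),A_n(e_b)\},\qquad a\ne b.\tag{2.5}$$

**PROOF OF LEMMA 2.1.** Under (2.3)(i), the ratio in (2.4) is at most the largest value of $|\ell_k(v)/\ell_k(e)|$ over those $k$ with $\ell_k(e)\neq0$.

Assume (2.4), and suppose that no finite set of bases suffices. For each basis, consider the set of $n$ at which (2.5) fails. These sets have the finite intersection property, so some ultrafilter contains them all. Let $\lim$ denote the limit along it. We show by induction on the dimension that every subspace $V$ has a basis with
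$$\lim A_n(e_a,e_b)/A_n(e_a)=0\qquad\text{for all }a\ne b.$$
For $V=R^d$ this is a contradiction.

For nonzero $w\in V$, the sets $\{v\in V:\lim A_n(v)/A_n(w)<\infty\}$ are subspaces, and they are totally ordered by inclusion. Let $e_1$ be a vector $w$ that gives the smallest one. Then $\lim A_n(e_1)/A_n(v)<\infty$ for every nonzero $v\in V$. By (2.4),
$$\ell(v)=\lim A_n(e_1,v)/A_n(e_1)$$
is a linear form on $V$, and $\ell(e_1)=1$. The induction hypothesis gives a basis $e_2,e_3,\dots$ of its kernel. For $b>1$ we have $\lim A_n(e_1,e_b)/A_n(e_1)=0$, and hence also $\lim A_n(e_1,e_b)/A_n(e_b)=0$. This completes the induction.

Finally, assume (2.5). Let $z_a$ be the coordinates in that basis, put $A_{ab}=A_n(e_a,e_b)$, and let $r_{ab}$ be the right side of (2.5). Then

$$A_n(z)=\sum_a\Big(A_{aa}-2\sum_{b\ne a}r_{ab}\Big)z_a^2+\sum_{a<b}\sum_{\pm}\Big(r_{ab}\pm\frac{A_{ab}}2\Big)(z_a\pm z_b)^2.\tag{2.6}$$

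The coefficients lie in $[A_{aa}/2,A_{aa}]$ and $[r_{ab}/2,3r_{ab}/2]$, respectively. Collecting the linear forms from all the bases gives (2.3)(i). ∎

Under (2.3)(i) we can thus divide the indices into finitely many *classes*. In each class a single basis satisfies (2.5) and $A_n(e_1)\le\dots\le A_n(e_d)$. For diagonal matrices we use permutations of the standard basis. By (2.5) and the minimax formula for eigenvalues, within a class

$$A_n(z)\asymp\sum_aA_n(e_a)z_a^2,\qquad A_n(e_a)\asymp h_{na}^{-2}.\tag{2.7}$$

**LEMMA 2.2.** *Under (2.2) and (2.3) there is a number $N$ with the following property. If $F$ is bounded and the function $n(x)$ takes finitely many values on $F$, then finitely many of the windows $S_{n(x)}(x)$, $x\in F$, cover $F$ with no point of $R^d$ covered more than $N$ times.*

**PROOF OF LEMMA 2.2.** The classes can be handled one at a time. If $q=2$, formula (2.6) exhibits $S_n$ as the inverse image of an ellipsoid parallel to the axes of $R^{d^2}$, under the fixed embedding $z\mapsto(z_a,z_a\pm z_b)$. Each semiaxis of this ellipsoid is comparable to $h_{na}$ for some fixed $a$. By Remark 2.1, it therefore suffices to treat windows parallel to the axes whose semiaxes admit no long strings. We again call the dimension $d$.

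Select points of $F$ successively, each time taking an uncovered point whose window has the largest volume. The selected points are uniformly separated, so the process stops. Suppose that some point, which we take as the origin, lies in very many selected windows. List these in order of selection, with centers $x_j=(x_{ja})$, semiaxes now written $h_{ja}$, and norms $\|z\|_j=\|(z_a/h_{ja})_a\|_{L_q}$. The volumes do not increase, and

$$\|x_j\|_j\le1,\qquad\|x_i-x_j\|_j>1\quad(j<i).\tag{2.8}$$

Fix $\delta>0$, small in terms of $d$ and $q$. Call a nonnegative sequence *flat* if no term exceeds $1+\delta$ times any other. Call a positive sequence *rising* if each term is at most $\delta$ times the next, and *falling* if its reversal is rising. Every sufficiently long nonnegative sequence has a long subsequence of one of these kinds, as is seen by first passing to a monotone subsequence. After repeated extraction and changes of sign, we are left with $L$ windows, $L$ as large as we please, such that for each $a$:

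- the sequences $(h_{ja})_j$ and $(x_{ja})_j$ are each flat, rising or falling;
- the numbers $u_{ja}=x_{ja}/h_{ja}$ lie in a subinterval of $[0,1]$ of length $\delta$.

If $(h_{ja})_j$ is flat, then $|x_{2a}-x_{1a}|\le2\delta h_{1a}$. By (2.8), not all semiaxes are flat. Since the volumes do not increase, one of them is falling. A rising semiaxis would then give a string of length $L$, so there is none.

Let $q=\infty$. For a falling semiaxis, both $x_{1a}$ and $x_{2a}$ lie in $[0,h_{1a}]$. Thus $|x_{2a}-x_{1a}|\le h_{1a}$ for every $a$, contrary to (2.8).

Let $q<\infty$. A flat semiaxis would now also give a string of length $L$, so all semiaxes are falling. By (2.8), $\|x_1\|_1>1-d\delta$. Hence there is a coordinate $b$ with $u_{jb}\ge1/(2d)$ for all $j$. Fix $j\le L-2$ and put $v_a=x_{j+1,a}/h_{ja}\le\delta$. Again by (2.8),
$$\sum_a\big(|u_{ja}-v_a|^q-u_{ja}^q\big)>0.$$
The term with $a=b$ is at most
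$$-u_{jb}^{q-1}v_b\le-(2d)^{-q}h_{j+1,b}/h_{jb}.$$
A term can be positive only if $x_{j+1,a}>2x_{ja}$. In that case $(x_{ia})_i$ is rising, so that $x_{j+1,a}\le\delta x_{La}\le\delta h_{La}$, and the term is at most $v_a^q\le(\delta h_{La}/h_{ja})^q$. Consequently, for some $a=a(j)$,
$$\frac{h_{j+1,b}}{h_{jb}}\le d(2d\delta)^q\Big(\frac{h_{La}}{h_{ja}}\Big)^q\le\frac12\Big(\frac{h_{La}}{h_{ja}}\Big)^q.$$
At least $(L-2)/d$ values of $j$ share the same $a(j)$. Since all semiaxes are falling, they form a string. This is impossible for large $L$. ∎

**LEMMA 2.3.** *Under (2.2) and (2.3), statement (1.4) holds, and*

$$\inf_n\mu(S_n(x))/|\det H_n|>0\qquad\text{for almost all }x\ (\mu).\tag{2.9}$$

*In particular, (1.5) holds.*

**PROOF OF LEMMA 2.3.** Let $f^*(x)$ be the supremum of the $\mu$-averages of $|f|$ over the windows $S_n(x)$. Apply Lemma 2.2 to a bounded set of centers and finitely many $n$, and then remove these restrictions by monotone convergence. This gives
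$$\mu(f^*>t)\le(N/t)\int|f|\,d\mu.$$
For continuous $g\in L^1(\mu)$, the upper limit in (1.4) is at most $(f-g)^*(x)+|f(x)-g(x)|$. Such $g$ are dense in $L^1(\mu)$, and (1.4) follows.

If all $S_n$ lie in $\{|z|\le r\}$, the same covering argument gives
$$\mu\{x:|x|\le R,\ \mu(S_n(x))<\eta\lambda(S_n)\text{ for some }n\}\le N\eta\,\lambda\{|z|\le R+r\}.$$
Letting $\eta\to0$ proves (2.9). ∎

**PROOF OF THEOREM 2.1.** Necessity follows from Theorem 3.1 below. For sufficiency we use the decomposition and truncation of Devroye (1981).

Let $N_n$ be the number of $X_i$ in $S_n(x)$, and put $c=c_2/c_1$. Every nonzero weight is at most $c/N_n$. Conditioning on which $X_i$ fall in the window gives, for $g\ge0$,

$$E\sum_iW_{ni}(x)g(X_i,Y_i)\le c\,E\{g(X,Y)\mid X\in S_n(x)\}.\tag{2.10}$$

Suppose first that $Y$ is bounded. We have

$$|m_n(x)-m(x)|\le\Big|\sum_iW_{ni}(x)(Y_i-m(X_i))\Big|+\sum_iW_{ni}(x)|m(X_i)-m(x)|+|m(x)|I_{(N_n=0)}.\tag{2.11}$$

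For almost all $x$, $N_n\to\infty$ in probability by (1.5). The first term has second moment $O(E\{N_n^{-1}I_{(N_n>0)}\})$, so it tends to 0 in probability, as does the third. The mean of the second term tends to 0 by (2.10) and (1.4). All terms are bounded, so (1.3) holds for every $p$.

In general, split $Y$ into $YI_{(|Y|\le t)}$ and $YI_{(|Y|>t)}$ for integer $t$, and put $g_t(x)=E\{|Y|^pI_{(|Y|>t)}\mid X=x\}$. The bounded case, Jensen's inequality, (2.10) and (1.4) give
$$\limsup_n\{E|m_n(x)-m(x)|^p\}^{1/p}\le(1+c^{1/p})\,g_t(x)^{1/p}$$
for almost all $x$. The right side decreases to 0 almost everywhere as $t\to\infty$. ∎

## 3. Pointwise inconsistency.

**THEOREM 3.1.** *Assume (2.2), and suppose that (2.3) fails. Then there is a distribution with $X$ bounded and $Y=m(X)\in\{0,1\}$ such that*

$$\limsup_nE|m_n(x)-m(x)|=1\qquad\text{for almost all }x\ (\mu).\tag{3.1}$$

**REMARK 3.1.** Since $0\le m_n\le1$, the error in (3.1) is the largest possible.

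The geometric part of the proof is the following lemma. The passage from such configurations to a measure adapts the idea behind the necessity results of Preiss (1983) and Le Donne and Rigot (2019).

**LEMMA 3.1.** *Under the assumptions of Theorem 3.1, for all $N$ and $n_0$ there are indices $n_1,\dots,n_N\ge n_0$ and points $x_1,\dots,x_N$ with*

$$x_j\in S_{n_j},\qquad x_i-x_j\notin S_{n_j}\quad(i\ne j).\tag{3.2}$$

**PROOF OF LEMMA 3.1.** *Suppose first that (2.3)(i) fails.* Then $q=2$. By Lemma 2.1 there are vectors $e,v$, necessarily independent, such that $s_n=-A_n(e,v)/A_n(e)\to+\infty$ along a subsequence. On their span,
$$A_n(z_1e+z_2v)=A_n(e)(z_1-s_nz_2)^2+t_nz_2^2$$
for some $t_n>0$. Put $w_n=(s_n-1)e+v$. For fixed $n$,
$$A_n(w_n,w_k)=t_n-A_n(e)(s_k-1-s_n)\to-\infty$$
as $k\to\infty$ along the subsequence.

Choose $n_1<n_2<\cdots$ from the subsequence, with $n_1\ge n_0$, and set $x_j=w_{n_j}/A_{n_j}(w_{n_j})^{1/2}$. Take each $n_i$ so large that $A_{n_j}(x_j,x_i)<0$ and $x_j\notin2S_{n_i}$ for all $j<i$. The first property gives $A_{n_j}(x_i-x_j)>1$, and the second gives $x_j-x_i\notin S_{n_i}$. This is (3.2).

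*Suppose next that (2.3)(i) holds and (2.3)(ii) fails.* By Remark 2.1, some class contains arbitrarily long strings with the same $a,b$ and with all indices at least $n_0$. We work in the plane of points $z_1e_a+z_2e_b$, and write $\|\cdot\|_j$ for the norm with unit ball $S_{n_j}$.

If $q=\infty$, thin the string so that $\alpha_{j+1}\ge4\alpha_j$ and $\beta_{j+1}\le\beta_j/4$. The corners $x_j=(\alpha_j,\beta_j)$ satisfy (3.2).

Let $q<\infty$. After changing $\alpha_j$ and $\beta_j$ by bounded factors, we can write
$$\|z\|_j^q=|f_j(z)/\alpha_j|^q+|g_j(z)/\beta_j|^q$$
with linear forms $f_j,g_j$. For diagonal matrices, $f_j=z_1$ and $g_j=z_2$. Otherwise $q=2$, and we complete the square using (2.5) and (2.7). With $|s_j|\le1$, this gives

$$\begin{aligned}&f_j=z_1-s_jz_2,\quad g_j=z_2,\quad\beta_j=O(\alpha_j)&&\text{if }a<b,\\&f_j=z_1,\quad g_j=z_2-s_jz_1,\quad\alpha_j=O(\beta_j)&&\text{if }a>b.\end{aligned}\tag{3.3}$$

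Let $\epsilon>0$. Thinning a long string, we obtain $N$ indices such that

$$\beta_i/\beta_j\le\epsilon(\gamma_j/\alpha_j)^q\quad(j<i),\qquad\text{where }\gamma_j=\min_{j\le k\le N}\alpha_k.\tag{3.4}$$

The constants in the $O$ terms below do not depend on $\epsilon$. Put $\xi_j=4^{j-N-1}\gamma_j$. Then $\xi_j\le\alpha_j/4$, and $\xi_i\ge4\xi_j$ for $i>j$. Define $\eta_j\in[3\beta_j/4,\beta_j]$ by $(\xi_j/\alpha_j)^q+(\eta_j/\beta_j)^q=1$. Define $x_j$ by $f_j(x_j)=\xi_j$ and $g_j(x_j)=\eta_j$, so that $\|x_j\|_j=1$. For $j<i$,

$$f_j(x_i)=\xi_i+O(\epsilon\gamma_j),\qquad g_j(x_i)=O(\beta_i),\qquad g_i(x_j)=\eta_j+O(\beta_i).\tag{3.5}$$

This is immediate for diagonal matrices. In the first case of (3.3), the only correction is $(s_i-s_j)\eta_i$ in $f_j(x_i)$, and $\eta_i\le\epsilon\beta_j\gamma_j/\alpha_j=O(\epsilon\gamma_j)$. In the second case, the corrections to $g_j(x_i)$ and $g_i(x_j)$ are at most $2\xi_i=O(\beta_i)$.

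For $\epsilon$ small in terms of $N$, (3.5) gives $f_j(x_i-x_j)\ge2\xi_j$. By (3.4) and (3.5),
$$\|x_i-x_j\|_j^q\ge\Big(\frac{2\xi_j}{\alpha_j}\Big)^q+\Big(\frac{\eta_j}{\beta_j}\Big)^q-O\Big(\frac{\beta_i}{\beta_j}\Big)\ge1+\big(4^{-Nq}-O(\epsilon)\big)\Big(\frac{\gamma_j}{\alpha_j}\Big)^q>1.$$
Also $\|x_j-x_i\|_i\ge\eta_j/\beta_i-O(1)\ge3/(4\epsilon)-O(1)>1$. This proves (3.2). ∎

**PROOF OF THEOREM 3.1.** At stage $k=2,3,\dots$, take a configuration (3.2) with $N=k^3$. Multiply its points by a number slightly less than 1, so that (3.2) still holds and $x_j$ is interior to $S_{n_j}$. The points $0,x_1,\dots,x_N$ are distinct. Choose $\rho_k>0$ so that they are more than $4\rho_k$ apart and, for $|u|\le2\rho_k$,

$$u\in S_{n_j},\qquad u-x_j\in S_{n_j},\qquad u+x_i-x_j\notin S_{n_j}\quad(i\ne j).\tag{3.6}$$

The number $n_0$ used at stage $k$ is taken so large that $n_0\ge k\prod_{l=2}^k(l+l^3)$, and that all windows of this stage lie in $\{|z|\le2^{l-k}\rho_l\}$ for each earlier stage $l$.

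Let $Z_2,Z_3,\dots$ be independent. The variable $Z_k$ equals 0 with probability $k/(k+k^3)$, and equals each point $x_j$ of stage $k$ with probability $1/(k+k^3)$. Put $X=\sum_kZ_k$, and call the $Z_k$ the digits of $X$.

We have $|\sum_{l>k}Z_l|\le\rho_k$. Two digit sequences that first differ at stage $k$ therefore give points more than $2\rho_k$ apart. In particular $X$ determines its digits, and a window of a later stage centered at one of these points misses the other. By the Borel–Cantelli lemma, only finitely many digits are zero. Let $Y=m(X)$ be the parity of their number.

Fix a point $x$ with finitely many zero digits, and let $k$ be beyond the last of them. If the $k$th digit of $x$ is $x_j$, put $n=n_j$. By (3.6), $X\in S_n(x)$ exactly when $X$ agrees with $x$ before stage $k$ and $Z_k\in\{0,x_j\}$. Thus $n\mu(S_n(x))\ge k$.

On this event, $Y=1-m(x)$ whenever $Z_k=0$ and no later digit is zero. Hence
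$$P\{Y=m(x)\mid X\in S_n(x)\}\le\frac1{k+1}+\sum_{l>k}l^{-2}\le\frac2k.$$
Inequality (2.10), which does not require (2.3), now gives
$$E|m_n(x)-(1-m(x))|\le e^{-k}+2c/k.$$
Letting $k\to\infty$ proves (3.1). ∎

## 4. Continuous regression functions.

When $m$ is continuous and $Y$ is bounded, the middle term of (2.11) tends to 0 at every point, and only (1.5) is needed. For scalar bandwidths, (1.5) follows from (1.2)(ii) (Devroye, 1981, Lemma 2.2). Without (2.3)(ii), the volume of the window must be larger by a power of $\log n$.

**THEOREM 4.1.** *Let $d\ge2$.*

(i) *Let the $H_n$ be diagonal, or let $q=2$ and (2.3)(i) hold. If*

$$\liminf_n\ n|\det H_n|/(\log n)^{d-1}>0,\tag{4.1}$$

*then (1.5) holds for every $\mu$. Consequently (1.3) holds whenever $Y$ is bounded and $m$ is continuous.*

(ii) *Let $0<\psi_n\to\infty$ with $\psi_n=o((\log n)^{d-1})$. There are diagonal matrices $H_n\to0$ with $n\det H_n\ge\psi_n$, and a distribution $\mu$, such that $\liminf_nn\mu(S_n(x))=0$ for almost all $x\ (\mu)$. In particular, (3.1) holds for the constant response $Y=1$.*

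For a vector $s=(s_1,\dots,s_d)$ of positive integers, let $Q_s(x)$ be the half-open dyadic box that contains $x$ and has sides $2^{-s_a}$. We call $s$ its *shape*.

**LEMMA 4.1.** *For $d\ge2$ and every probability measure $\mu$, for almost all $x\ (\mu)$,*
$$(\max_as_a)^{d-1}\,\frac{\mu(Q_s(x))}{\lambda(Q_s(x))}\to\infty\qquad\text{as }\min_as_a\to\infty.$$

**REMARK 4.1.** Logarithmic factors also occur in upper bounds, valid almost everywhere $(\lambda)$, for the means of an integrable function over boxes (Karagulyan, 1997). Lemma 4.1 is a lower bound at points typical for $\mu$, which may be singular.

**PROOF OF LEMMA 4.1.** We may assume that $\mu$ is concentrated on $[0,1)^d$. Fix $M,\eta>0$. Let $G_t$ be the set of points of $[0,1)^d$ such that every dyadic cube $Q$ containing the point, with side between $2^{-t}$ and 1, satisfies $\mu(Q)\ge\eta\lambda(Q)$. These sets decrease to a set $G$. Its complement is a disjoint union of cubes with $\mu(Q)<\eta\lambda(Q)$, so $\mu(G)\ge1-\eta$.

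Call a dyadic box $Q$ of shape $s$ *light* if it meets $G$ and
$$\mu(Q)\le M(\max s_a)^{1-d}\lambda(Q).$$
For $i\le j$, let $F_{ij}$ be the union of the light boxes with

$$2^i\le\min s_a<2^{i+1},\qquad2^j\le\max s_a<2^{j+1}.\tag{4.2}$$

Such a box lies in a single dyadic cube of side $2^{-2^i}$, and hence in $G_{2^i}$. Its intersection with $G_{2^{j+1}}$ is a union of cubes on each of which $\mu$ is at least $\eta$ times the volume. The volume of this intersection is therefore at most $\mu(Q)/\eta$, which is at most $\lambda(Q)/2$ once $i\ge i_0(M,\eta)$. For such $i$,

$$\mu(Q)\le2M2^{-j(d-1)}\lambda\big(Q\cap(G_{2^i}\setminus G_{2^{j+1}})\big).\tag{4.3}$$

Group the shapes in (4.2) by fixing distinct positions for a smallest and a largest coordinate, and the values of all coordinates except that largest one. There are at most $d^2\,2^i\,2^{(j+1)(d-2)}$ groups. Within a group any two boxes are nested or disjoint, so (4.3) can be summed over the maximal light boxes. With $g_l=\lambda(G_{2^l}\setminus G_{2^{l+1}})$, we obtain
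$$\mu(F_{ij})\le CM2^{i-j}\sum_{l=i}^jg_l,$$
where $C$ depends only on $d$.

Now $\sum_lg_l\le1$, and for each $l$ the sum of $2^{i-j}$ over $i\le l\le j$ is at most 4. Hence $\sum_{i_0\le i\le j}\mu(F_{ij})<\infty$. By the Borel–Cantelli lemma, the lower limit of the expression in the lemma is at least $M$ almost everywhere on $G$. Let $M\to\infty$ and $\eta\to0$. ∎

**PROOF OF THEOREM 4.1.** (i) Work within one class, in the coordinates of its basis. By (2.7), for large $n$ the window $S_n(x)$ contains a box $Q_s(x)$ of volume $\asymp|\det H_n|$. Here $\min s_a\to\infty$, because $H_n\to0$. The volume eventually exceeds $1/n$, so $\max s_a\le\log_2n$. By (4.1), $n\lambda(Q_s(x))/(\max s_a)^{d-1}$ stays away from 0. Lemma 4.1 now gives (1.5), and (2.11) gives (1.3).

(ii) We use the sparse grid of Smolyak (1963). For each shape $s$ with $\sum s_a=k$, take all points of $(0,1)^d$ whose $a$th coordinate is an odd multiple of $2^{-s_a}$ for every $a$. The resulting set $\Gamma_k$ has $\binom{k-1}{d-1}2^{k-d}$ elements. If $z\in\Gamma_k$ has shape $s$ and $z'$ is another point of $\Gamma_k$, then

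$$|z_a-z'_a|\ge2^{-s_a}\qquad\text{for some }a.\tag{4.4}$$

This is clear if the shapes agree. Otherwise take a coordinate with $s'_a<s_a$.

Put $\delta_1=1$ and $\delta_{l+1}=\delta_l2^{-k_l}/8$, where the $k_l$ are chosen below. Let $X=\sum_l\delta_lZ_l$, with the $Z_l$ independent and uniform on $\Gamma_{k_l}$. At stage $l$, assign to each shape $s$ with $\sum s_a=k_l$ its own integer $n$ between $|\Gamma_{k_l}|/(2l)$ and $|\Gamma_{k_l}|/l$, and put
$$H_n=\operatorname{diag}(\delta_l2^{-s_a-1}).$$

For large $k_l$ there are enough such integers, and all exceed those used earlier. Moreover, with $l$ and $\delta_l$ fixed, $n\det H_n\asymp k_l^{d-1}$ and $\log n\asymp k_l$. We can therefore choose $k_l$ so that $n\det H_n\ge\psi_n$ for all these $n$. For the remaining indices, let $H_n$ be $(\psi_n/n)^{1/d}$ times the identity.

Fix $x=\sum_l\delta_lz_l$ with $z_l\in\Gamma_{k_l}$, and let $n$ be the index assigned to the shape of $z_l$. The terms after stage $r$ contribute between 0 and $2\delta_{r+1}$ to each coordinate. If $X$ first differs from $x$ at a stage $r<l$, some coordinate differs by at least $6\delta_{r+1}\ge6\delta_l$. If it first differs at stage $l$, then by (4.4) some coordinate $a$ differs by more than $\delta_l2^{-s_a-1}$. In both cases $X\notin S_n(x)$. Thus
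$$n\mu(S_n(x))\le n/|\Gamma_{k_l}|\le1/l.$$
With probability at least $1-1/l$ the window contains no observation, and then $m_n(x)=0$. ∎

## 5. Strong consistency and discrimination.

When $Y\in\{0,1\}$, the *kernel rule* decides $g_n(x)=1$ if $m_n(x)>1/2$, and $g_n(x)=0$ otherwise. The *Bayes rule* $g^*$ is defined in the same way from $m$.

**THEOREM 5.1.** *Assume (2.2), and let $n|\det H_n|/\log n\to\infty$.*

(i) *If (2.3) holds and $Y$ is bounded, then $m_n(x)\to m(x)$ a.s. for almost all $x\ (\mu)$. In particular, in every two-class problem and for almost all $x$ with $m(x)\ne1/2$, a.s. $g_n(x)=g^*(x)$ for all large $n$.*

(ii) *If (2.3) fails, there is a two-class problem with zero Bayes probability of error in which, a.s., $g_n(X)\ne Y$ for infinitely many $n$.*

**PROOF OF THEOREM 5.1.** (i) Fix $\epsilon>0$ and a point $x$ at which (2.9) holds and (1.4) holds with $f=m$. Apply the inequality of Hoeffding (1963) to the first term of (2.11), conditionally on $X_1,\dots,X_n$. The second term is at most $c$ times the average of $|m(X_i)-m(x)|$ over the observations in the window. Given $N_n>0$, this is an average of $N_n$ independent bounded variables whose common mean tends to 0, and the same inequality applies.

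For large $n$ and suitable $c_3,c_4>0$, we obtain
$$P\{|m_n(x)-m(x)|>\epsilon\}\le4Ee^{-c_3N_n}\le4\exp\{-c_4n\mu(S_n(x))\}.$$
By (2.9) these bounds are summable, and the Borel–Cantelli lemma completes the proof.

(ii) Take the distribution of Theorem 3.1. For almost all $x$, (3.1) gives $\limsup_nP\{g_n(x)\ne m(x)\}=1$. Hence $g_n(x)\ne m(x)$ infinitely often with probability one. Since $Y=m(X)$, Fubini's theorem gives the assertion. ∎
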